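# Asymptotic Consensus with Short-Lived Aperiodic Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging agents that may ignore their own values are known to reach asymptotic consensus if a fixed coordinated aperiodic subgraph, a core, is always present. We ask how long a core has to last. For $n$ synchronous agents whose positive weights are bounded away from zero, it suffices that every $n-1$ consecutive communication digraphs share a spanning coordinated aperiodic core. For every $n\ge3$, this fails with $n-2$ in place of $n-1$. If every $5n$ consecutive digraphs share such a core, then every product of $2n^2$ consecutive matrices has a positive column. This order is optimal even for a permanent core.

## 1 Introduction

Repeated averaging is a basic model of opinion formation and flocking, and a basic tool for agreement in networks. Its analysis concerns backward products of stochastic matrices. Most convergence theorems for changing networks assume *self-confidence*: each agent gives positive weight to its own value in each round.

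Nowak [12] showed that an *aperiodic core* can take over this role. An agent may forget its value as long as that value keeps circulating in a fixed aperiodic subgraph. The price is that the links of this subgraph must never fail. Some stability is needed, since a product of matrices need not converge even if the powers of each factor converge to rank one.

This paper determines how much stability is needed. We let the core change in every round and require only that any $L$ consecutive communication digraphs have a core in common. A core on $n$ nodes can take about $n^2/2$ rounds to give two agents a common source of information, which suggests a quadratic threshold for $L$. We show that, for coordinated cores in synchronous systems with weights bounded away from zero, the threshold is exactly $n-1$. Thus every core may disappear long before it could have mixed the values on its own.

Two further results hold in the same model for longer, but still linear, lifetimes. With $L=5n$, a positive column appears within $2n^2$ rounds. With $L=10n$, the cores need not be connected, provided each agent lies in an aperiodic component of each core. The classical connectivity conditions then imply consensus without self-confidence.

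Section 2 gives the model, the example for $L=n-2$, and earlier work. Section 3 defines the lifetime of cores. The threshold is proved in Section 4, the quadratic bound in Section 5, and the result on disconnected cores in Section 6. Section 7 lists what remains open.

## 2 Asymptotic Consensus

### 2.1 Computational Model

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. A *synchronous setting* is a sequence of row stochastic matrices $A(1),A(2),\dots$, acting by $x(t)=A(t)x(t-1)$. It *reaches asymptotic consensus* if, for every $x(0)$, the vector $x(t)$ tends to a limit $x^*$ with equal entries. Its *rate of convergence* is the supremum over $x(0)$ of $\limsup_t\|x(t)-x^*\|^{1/t}$. It has *minimal confidence* $\alpha>0$ if all nonzero entries are at least $\alpha$. We write
$$P(t,s)=A(t)A(t-1)\cdots A(s+1),\qquad P(t,t)=I .$$

The *communication digraph* $G(t)$ has the edge $(i,j)$ when $A_{i,j}(t)>0$. A *leader* of a digraph is a node reachable from every node, and a digraph with a leader is *coordinated*. Its leaders form a strongly connected component that no edge leaves. A component is *aperiodic* if its cycle lengths have greatest common divisor $1$. A digraph is *completely reducible* if each edge lies on a cycle. The edges that occur infinitely often form the digraph $G_\infty$.

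**Example 1.** Let $n\ge3$ and index the agents by $\mathbb Z_n$. Put
$$x_i(t)=\begin{cases}x_{i-1}(t-1)&\text{if } i\equiv t \text{ or } i\equiv t-1,\\[2pt] \tfrac12x_{i-1}(t-1)+\tfrac12x_i(t-1)&\text{otherwise.}\end{cases}$$
The $n-2$ digraphs $G(t),\dots,G(t+n-3)$ all contain the directed ring and the loop at $t-2$. So they share a strongly connected aperiodic spanning subgraph. Nevertheless, if $x(0)$ is the unit vector $e_0$, then $x(t)=e_{t\bmod n}$ for all $t$.

A rotating counterexample with three agents appears in Charron-Bost [5, Section 4.3].

### 2.2 Related Work

Two standard results assume self-confidence.

**Theorem 2** (Cao, Morse, and Anderson [4]; see also [5]). *A synchronous setting with self-confidence and minimal confidence $\alpha$ reaches asymptotic consensus, at a rate less than $1$, if all $G(t)$ are coordinated.*

**Theorem 3** (Hendrickx and Tsitsiklis [7], Touri and Nedić [14]). *A synchronous setting with self-confidence and minimal confidence $\alpha$ reaches asymptotic consensus if all $G(t)$ are completely reducible and $G_\infty$ is strongly connected.*

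Nowak extended both to permanent aperiodic cores, and also proved the following.

**Theorem 4** (Nowak [12]). *A synchronous setting with minimal confidence $\alpha$ reaches asymptotic consensus if all $G(t)$ contain one fixed spanning digraph that is coordinated and has an aperiodic leader component.*

His argument still applies if each core lasts until its own power is scrambling (see Section 2.3). For strongly connected cores this can take $\lceil((n-1)^2+1)/2\rceil$ rounds [1]. For such cores one can instead wait for the first fully indecomposable power, which Brualdi and Liu [3] studied. Even their conjectured worst case of $2n-4$ would give about twice our threshold.

Another approach looks for classes of matrices that converge under arbitrary switching, such as the Sarymsakov class and its enlargements by Xia et al. [16] and Hsu [8]. Our hypothesis instead allows any single matrix whose powers converge to rank one, and constrains how consecutive matrices overlap. It is an aperiodic analogue of the $T$-interval connectivity of Kuhn, Lynch, and Oshman [10].

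Our proof starts from the standard description of non-convergence by two disjoint moving sets, as in Blondel and Olshevsky [2]. It then uses arguments on words in the spirit of Morse and Hedlund [11] and Fine and Wilf [6]. The use of a lexicographically greatest word is familiar from Parry [13].

### 2.3 The Dobrushin Semi-Norm

For a stochastic matrix $A$, let
$$\delta(A)=1-\min_{i,i'}\sum_j\min\{A_{i,j},A_{i',j}\}.$$
The matrix is *scrambling* if $\delta(A)<1$, that is, if no two rows have disjoint supports.

**Lemma 5** ([5, 12]). *The function $\delta$ is submultiplicative, and a setting reaches asymptotic consensus if and only if $\delta(P(t,0))\to0$. If it has minimal confidence $\alpha$ and all products of $N$ consecutive matrices are scrambling, then its rate is at most $(1-\alpha^N)^{1/N}\le1-\alpha^N/N$.*

## 3 Short-Lived Cores

Call a digraph *ergodic* if it is coordinated and its leader component is aperiodic. These are the digraphs of the stochastic matrices whose powers converge to rank one [9]. In an ergodic digraph, every node has walks of all sufficiently large lengths to every leader. Adding edges preserves ergodicity.

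The *cores of lifetime $L$* of a setting are the digraphs
$$G(t)\cap G(t+1)\cap\dots\cap G(t+L-1),\qquad t\ge1,$$
on the node set $[n]$. Such a core is ergodic exactly when these $L$ digraphs share some ergodic spanning subgraph.

We will follow walks backward in time. Put $A(t)=A(1)$ for $t\le0$. The new cores contain the first one, so our hypotheses on cores remain true. Fix a time $\tau$ and an agent $i$, and define for $s\ge0$
$$U_s=\{v: P_{i,v}(\tau,\tau-s)>0\},\qquad H_s=G(\tau-s)\cap\dots\cap G(\tau-s-L+1).$$
Then $U_0=\{i\}$, and for every edge $(u,v)$ of $H_s$,
$$u\in U_\sigma\ \Longrightarrow\ v\in U_{\sigma+1}\qquad(s\le\sigma<s+L).\tag{1}$$

## 4 Coordinated Cores of Lifetime $n-1$

**Theorem 6.** *A synchronous setting with $n\ge 2$ agents and minimal confidence $\alpha$ reaches asymptotic consensus if all its cores of lifetime $n-1$ are ergodic. Its rate is at most $1-\alpha^N/N$, where $N=3^{n^2}$.*

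*For every $n\ge3$, consensus can fail with lifetime $n-2$, even if the cores are also strongly connected.*

Theorem 6 contains Theorem 4. It also determines how much smoothing makes arbitrary switching safe.

**Corollary 7.** *Let $M(1),M(2),\dots$ be stochastic $n\times n$ matrices with ergodic digraphs and with nonzero entries bounded away from zero. For $L=n-1$, the moving averages*
$$A(t)=\frac1L\big(M(t)+\dots+M(t+L-1)\big)$$
*reach asymptotic consensus. For $L=n-2\ge1$ they need not.*

*Proof.* The digraphs $G(t),\dots,G(t+L-1)$ all contain the digraph of $M(t+L-1)$, so Theorem 6 applies when $L=n-1$. For $L=n-2$, let the digraph of $M(k)$ be the ring of Example 1 with a loop at $k+1$. Then $x(t)=e_{t\bmod n}$ is again an execution. ∎

Example 1 gives the negative part of Theorem 6. For the positive part, Lemma 5 reduces the claim to showing that all products of $N$ consecutive matrices are scrambling. For the rest of this section we assume that one is not, and derive a contradiction.

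We first record each agent's history as a word. We then extract a periodic word $z$ and show that all its phases are present at all times. Finally, we count the agents that carry these phases.

### 4.1 Reduction to Words

We use the alphabet $\{*,a,b\}$ and call $a$ and $b$ *colors*. For letters, write $x\preceq y$ if $x=*$ or $x=y$. A word *dominates* another word of the same length if it is letterwise $\succeq$ that word. The factor of a word $y$ in positions $s,\dots,s'$ is written $y[s,s']$.

**Lemma 8.** *There are words $w_v:\mathbb Z\to\{*,a,b\}$, $v\in[n]$, with a common period $Q>n$, and ergodic digraphs $H_t$, $t\in\mathbb Z$, on $[n]$, such that:*

*(i) for every $t$, both colors occur among the letters $w_v(t)$;*

*(ii) if $(u,v)$ is an edge of $H_t$, then $w_u(s)\preceq w_v(s+1)$ for $t\le s\le t+n-2$.*

*Proof.* Take two rows of $P(\tau,\tau-N)$ with disjoint supports, and let $U_s$ and $U'_s$ be the corresponding sets from Section 3. They are nonempty. They are disjoint for $s\le N$, since sets that meet at time $s$ also meet at time $s+1$. Let $w_v(s)$ be $a$ on $U_s$, $b$ on $U'_s$, and $*$ elsewhere. By (1), both properties hold within $[0,N]$.

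The tuple $(w_v[s,s+n-2])_v$ takes at most $3^{n(n-1)}$ values. So it has the same value at two times $s_1<s_2\le N-n+2$. Repeat the letters and digraphs of the times $s_1,\dots,s_2-1$ periodically. The new words agree with the old ones on $[s_1,s_2+n-2]$, so (i) and (ii) persist. Let $Q$ be a multiple of $s_2-s_1$ greater than $n$. ∎

A *window* is a word of the form $W_t(v)=w_v[t,t+n-2]$. We say that $v$ *carries* it at time $t$. A window is *maximal* if no different window dominates it. A two-sided infinite word is *legal* if all its factors of length $n-1$ are windows.

**Lemma 9.** *Every maximal window is carried at every time.*

*Proof.* Every node $u$ has an out-neighbor $v$ in $H_t$, and $W_t(u)\preceq W_{t+1}(v)$ by (ii). So a maximal window carried at time $t$ is carried at time $t+1$. Periodicity gives the claim. ∎

Order the letters totally by $*<b<a$, and let $m$ be the lexicographically greatest window. It begins with $a$. It is maximal, because $x\preceq y$ implies $x\le y$. We may assume:

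> **(C)** Either $m$ contains both colors, or at every time some node carries a window without $a$.

Indeed, the greatest window for the order $*<a<b$ is maximal and begins with $b$. If it contains $a$, exchange the names of the colors. Otherwise, apply Lemma 9 to it.

Let $\ell$ be the least positive distance between two occurrences of $m$ in the same word $w_v$. Among the carriers of $m$ at $n+1$ consecutive times, two coincide. Hence $\ell\le n$.

**Lemma 10.** *We have $\ell\le n-1$.*

*Proof.* Suppose $\ell=n$, and choose a carrier of $m$ at each time. Any $n$ consecutive carriers are distinct. So we can name the nodes by $\mathbb Z_n$ in such a way that node $t\bmod n$ carries $m$ at time $t$. Each $w_v$ then consists of copies of $m$ separated by single letters. At each time $s$, exactly one node shows a separating letter, which we call $g(s)$. The word $m\,g(s)$ is not a proper power, since otherwise $m\,g(s)\,m$ would contain two occurrences of $m$ at distance less than $n$. Its $n$ cyclic shifts are therefore distinct.

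We claim that $g$ is constant. This is clear if it only takes the value $*$, so suppose it takes a color $\gamma$ as a value. As $m\gamma$ is not a proper power, $m$ has a letter $\beta\ne\gamma$. Choose $\beta=*$ if possible, and write $m=m_1\beta m_2$. The word $Y=m_2\gamma m_1$ is a window. It either has no $*$, or has one more colored letter than $m$, which is the most that any window can have. Hence $Y$ is maximal.

At an arbitrary time $t$, let $v$ carry $Y$. Then $w_v[t,t+n-1]=Y\beta'$ is a cyclic shift of $m\gamma'$, for some letter $\beta'$ and some separating letter $\gamma'$. Counting letters gives $\{\gamma,\beta'\}=\{\gamma',\beta\}$ as multisets, so $\gamma'=\gamma$ and $\beta'=\beta$. Since the cyclic shifts of $m\gamma$ are distinct, the separating letter is at time $t+|m_2|$. Thus $g(t+|m_2|)=\gamma$ for every $t$, which proves the claim.

Consequently $w_v(s)=y(s-v)$ for one word $y$ on $\mathbb Z_n$. Let $X_a,X_b\subseteq\mathbb Z_n$ be the positions of the two colors in $y$. These sets are nonempty and disjoint. Let $\Gamma_a$ and $\Gamma_b$ be their stabilizers under translation. No difference $x_b-x_a$ with $x_a\in X_a$ and $x_b\in X_b$ lies in $\Gamma=\Gamma_a+\Gamma_b$, since otherwise $X_a$ and $X_b$ would meet. So $\Gamma=d\mathbb Z_n$ for a divisor $d\ge2$ of $n$.

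For an edge $(u,v)$ of $H_0$, property (ii) gives $y(r)\preceq y(r+u+1-v)$ for all residues $r$ except possibly one. One of $X_a$ and $X_b$ avoids that residue, so $u+1-v\in\Gamma$. Summing along a cycle shows that $d$ divides every cycle length of $H_0$. This contradicts ergodicity. ∎

### 4.2 The Extremal Periodic Word

Two occurrences of $m$ at distance $\ell\le n-1$ overlap or abut. Together they form a word of length $n-1+\ell$ with period $\ell$. Extend it to an $\ell$-periodic word $z$ on $\mathbb Z$ with $z[0,n-2]=m$. Then $z$ is legal, and by the choice of $\ell$ its least period is $\ell$. We call its factors of length $n-1$ the *$z$-windows*. There are exactly $\ell$ of them.

**Lemma 11.**

*(a) A word covered by two factors of $z$ that overlap in at least $\ell-1$ letters is a factor of $z$.*

*(b) If $y$ is legal and $y\ge z$ at each of the $\ell-1$ positions preceding $s$, then $y(s)\le z(s)$.*

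*(c) A legal word that contains $m$ and has a period $p\le n-1$ is a shift of $z$.*

*Proof.* (a) Any $\ell-1$ consecutive letters of $z$ determine the next one, by counting the letters in a period. Any $\ell$ consecutive letters determine their position modulo $\ell$.

(b) Let $r$ be the largest multiple of $\ell$ with $r\le s$. Then $z[r,s]$ is a prefix of $m$. If $y(s)>z(s)$, the window $y[r,r+n-2]$ would be lexicographically greater than $m$.

(c) Shift the given word $y$ so that $y[0,n-2]=m$. If $y\ne z$, let $k\ge n-1$ be the first nonnegative position where they differ. Name the two words $x$ and $x'$ so that $x(k)>x'(k)$, and let $q\le n-1$ be a period of $x'$. Then $x(j+q)=x(j)$ for $0\le j<k-q$, while
$$x(k)>x'(k)=x'(k-q)=x(k-q).$$
So $x$ read from position $q$ is lexicographically greater than $x$ read from position $0$. Since $x$ has a period at most $n-1$, the first difference lies within $n-1$ letters. This yields a window greater than $m$, a contradiction. ∎

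The next lemma compares how often two maximal windows recur with the number of agents available to carry them.

**Lemma 12.** *Every $z$-window is maximal.*

*Proof.* All factors of $z$ of length $\ell$ have the same number of stars, so distinct $z$-windows are incomparable. If the lemma fails, some $z$-window is therefore dominated by a maximal window $Y$ that is not a $z$-window.

At each time modulo $Q$, mark one carrier of $m$ and one carrier of $Y$. Choose the marks to include two occurrences of $m$ at distance $\ell$ on the same node. On each node that has marks, they cut the circle $\mathbb Z_Q$ into arcs. The total length of all arcs is at most $nQ$. Classify the arcs by their initial and final marks. For some $k$, there are $k$ arcs of each of the types $mY$ and $Ym$, and $Q-k$ arcs of each of the types $mm$ and $YY$. Only $z$-windows lie between the two chosen occurrences of $m$, so these bound an arc of type $mm$. Hence $k<Q$.

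Joining an arc of type $mY$ to one of type $Ym$ and repeating spells a legal periodic word that contains both $m$ and $Y$. By Lemma 11(c), the two arcs have total length at least $n$. If $p$ is the least length of an arc of type $YY$, it follows that
$$(Q-k)(\ell+p)+kn\le nQ,\qquad\text{and so}\qquad \ell+p\le n .$$

Repeating this shortest arc spells a legal $p$-periodic word $y$. Shift it so that $y[i,i+n-2]=Y$ dominates $z[i,i+n-2]$. By Lemma 11(b),
$$y\le z\quad\text{on }[i+\ell-1,\ i+n-1].\tag{2}$$
Let $\zeta$ be the $\ell$-periodic word that agrees with $y$ on $J=[i,i+\ell-1]$. Then $\zeta\ge z$ everywhere, and so $y\le\zeta$ on $[i,i+n-1]$. For $s\in J$ we obtain
$$\zeta(s)=y(s)=y(s+p)\le\zeta(s+p).\tag{3}$$
Thus $\zeta(s)\le\zeta(s+p)$ for all $s$. Iterating $\ell$ times shows that equality holds, so $\zeta$ has period $p$.

If $p\le\ell$, then $y=\zeta\ge z$ everywhere, and Lemma 11(b) gives $y=z$. If $p>\ell$, then (2) and equality in (3) give $\zeta\le z$ on $J+p$. Hence $\zeta=z$, and $z\le y\le\zeta=z$ on $[i,i+n-2]$. In both cases $Y$ is a $z$-window, a contradiction. ∎

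### 4.3 Counting Carriers

Let $K_t$ be the set of nodes that carry a $z$-window at time $t$. Lemmas 9 and 12 give $|K_t|\ge\ell$. Put $h=n-\ell\ge1$.

**Lemma 13.** *For every $t$, we have $|K_{t+1}|=\ell$ and $K_{t+1}\not\subseteq K_t$.*

*Proof.* Let $e=t+n-1$. For $0\le k\le h$, let $S_k$ be the set of nodes $v$ such that $w_v[t+k,e]$ dominates a factor of $z$. Then $S_0\subseteq\dots\subseteq S_h$. By (ii), for $k<h$ every edge of $H_t$ starting in $S_k$ ends in $S_{k+1}$. Lemmas 11(a) and 12 give
$$S_0=K_t\cap K_{t+1},\qquad S_1=K_{t+1}.$$
If $u\in S_{h-1}$, then $w_u[e-\ell,e]$ dominates some factor $z[j-\ell,j]$. Lemma 11(b), applied to a shift of $w_u$, gives $w_u(e)=z(j)=z(j-\ell)$. Therefore
$$w_u(e)\preceq w_u(e-\ell)\qquad(u\in S_{h-1}).\tag{4}$$

Suppose the lemma fails, so that $S_0=S_1$ or $|S_1|>\ell$. We find a nonempty set $R\subseteq S_h$ that no edge of $H_t$ leaves, and a color $\gamma$ occurring in $z$, such that
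$$w_u(e)=\gamma\ \Longrightarrow\ w_u(e-\ell)=\gamma\qquad(u\in R).\tag{5}$$

(A) If $S_k=S_{k+1}$ for some $k<h$, take $R=S_k$ and $\gamma=a$. Then (5) follows from (4).

(B) Otherwise the chain increases strictly and $|S_1|\ge\ell+1$. Hence $S_h=[n]$. Moreover, $|S_{h-1}|=n-1$. For $h\ge2$ this follows by counting, and for $h=1$ it follows from $S_0=K_t$. Since $S_h=[n]$, every window carried at time $t+1$ contains $a$. By (C), the word $z$ contains both colors. Take $R=[n]$, and choose a color $\gamma$ that the single node outside $S_{h-1}$ does not have at time $e$. Again (5) follows from (4).

For $v\in R$, let $\zeta_v$ be the $\ell$-periodic word that agrees with $w_v$ on $[e-\ell+1,e]$. It contains $\gamma$, because $v\in S_h$. For every edge $(u,v)$ of $H_t$ in $R$ and every $s$,
$$\zeta_u(s)=\gamma\ \Longrightarrow\ \zeta_v(s+1)=\gamma .$$
For $e-\ell<s<e$ this is (ii). For $s=e$ it follows from (5) and from (ii) at time $e-\ell$. Periodicity gives all other $s$.

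A node of $R$ has walks of all large lengths to each leader $j$ of $H_t$, and these walks stay in $R$. So $\zeta_j$ is constantly $\gamma$. In particular, all leaders have color $\gamma$ at time $e$. But some node has the other color at time $t$, and it has a walk of length exactly $n-1$ to some leader. By (ii), that leader has the other color at time $e$, a contradiction. ∎

We can now finish the proof of Theorem 6. For each $s$, choose $v_s\in K_s\setminus K_{s-1}$. Windows at times at most $h$ apart overlap in at least $\ell-1$ letters. So Lemma 11(a) shows that $v_s\notin K_r$ for $s-h\le r<s$. Any $h+1$ consecutive nodes $v_s$ are thus distinct. Since $|K_t|=n-h$, we get
$$[n]\setminus K_t=\{v_{t+1},\dots,v_{t+h}\},\qquad v_{t+h+1}\in K_t.\tag{6}$$

*No word $w_v$ contains a star.* First let $\ell=1$, so that $z$ is constantly $a$ and $h=n-1$. If $w_v(t)\ne a$, then $v=v_{t+i}$ for some $1\le i\le h$, and $v\in K_{t+i-n}$ by (6). The window at time $t+i-n$ covers position $t$ unless $i=1$. So only $v_{t+1}$ has a letter other than $a$ at time $t$, and by (i) this letter is $b$.

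Now let $\ell\ge2$, so that $h+1\le n-1$. By (6), every letter of every $w_v$ lies in a $z$-window. In particular, $z$ contains both colors. The node $v_{t+h+1}$ carries $z$-windows at the times $t$ and $t+h+1$, which overlap in $\ell-2$ letters. They do not combine to a factor of $z$, because this node is not in $K_{t+1}$. Hence there is a $d\not\equiv0\pmod\ell$ such that $z(s)=z(s+d)$ for all residues $s$, except possibly two consecutive ones.

The word $z$ is nonconstant on some orbit of $s\mapsto s+d$ in $\mathbb Z_\ell$. Along that orbit its letter changes at least twice, so the orbit contains both exceptional residues. They differ by $1$, so the orbit is all of $\mathbb Z_\ell$. With only two changes along it, $z$ uses only two letters. These are $a$ and $b$.

*The $n$ windows carried at time $t$ are distinct.* The $\ell$ nodes of $K_t$ carry the $\ell$ different $z$-windows. For $v=v_{t+i}$ with $1\le i\le h$, the suffix $w_v[t+i,t+n-2]$ of $W_t(v)$ is a factor of $z$ of length at least $\ell-1$. The suffix that is one letter longer is not a factor of $z$, since Lemma 11(a) would then give $v\in K_{t+i-1}$. Thus $W_t(v)$ determines $i$.

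As there are no stars, an edge $(u,v)$ of $H_t$ forces $W_t(u)=W_{t+1}(v)$. So every node has at most one in-neighbor in $H_t$. Two different nodes then cannot have walks of equal length to the same leader. This contradicts ergodicity and proves Theorem 6. ∎

## 5 Coordinated Cores of Lifetime $5n$

The number $N$ in Theorem 6 is very large. A lifetime longer by a constant factor makes it quadratic.

**Theorem 14.** *If all cores of lifetime $5n$ of a synchronous setting are ergodic, then every product of $2n^2$ consecutive matrices has a positive column. With minimal confidence $\alpha$, the rate of convergence is at most $1-\alpha^{2n^2}/(2n^2)$.*

The number of factors is asymptotically within a factor $2$ of optimal, even for a constant matrix. Wielandt's matrix first has a positive power at exponent $n^2-2n+2$ [15]. If the $k$-th power of an irreducible stochastic matrix has a positive column, then its power $k+n-1$ is positive. So Wielandt's matrix requires $k\ge n^2-3n+3$.

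The proof feeds a periodic pattern into a cycle of incompatible length, which makes the pattern denser. We use the notation of Section 3. An *$r$-lasso at $v$* is a walk of length $c\ge0$ from $v$ to a node $v'$, followed by a closed walk of length $q\ge1$ at $v'$, with $c+q\le r$.

**Lemma 15.** *Let $L=5r$. Suppose that for every $s$, every node $v$, and every $p\ge2$, the digraph $H_s$ has an $r$-lasso at $v$ with $p\nmid q$. Then there are a node $v$ and a time $s\le2r(r-1)$ such that $v\in U_\sigma$ for $s\le\sigma<s+3r$. If the lassos can always be chosen with $c=0$, one can take $v=i$.*

*Proof.* Let $y:\mathbb Z\to\{0,1\}$ have a period at most $r$. Its *density* is its mean over a period. Say that $v$ *shows $y$ at time $s$* if $v\in U_\sigma$ whenever $y(\sigma)=1$ and $s\le\sigma<s+3r$. By (1), a lasso in $H_s$ gives
$$v\in U_\sigma\ \Longrightarrow\ v'\in U_{\sigma+c+kq}\qquad(\sigma\ge s,\ k\ge0,\ \sigma+c+kq\le s+5r).\tag{7}$$
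Apply this to $i\in U_0$. We obtain a node that shows a word of density at least $1/r$ at a time at most $r-1$.

Suppose $v$ shows $y$ at time $s$, where $y$ has density $\rho$ and least period $p\ge2$. Take a lasso at $v$ in $H_s$ with $p\nmid q$. The words $y$ and $y(\cdot+q)$ are different and have the same density. Hence the $p$-periodic word
$$\hat y(\sigma)=\max\{y(\sigma),y(\sigma+q)\}$$
has density at least $\rho+1/p$. By averaging, it has at least this mean on one of the intervals $J=[s+j,s+j+q-1]$ with $0\le j<p$. Let $y'$ be the $q$-periodic word with $y'(\sigma+c)=\hat y(\sigma)$ for $\sigma\in J$.

Both $J$ and $J+q$ lie in $[s,s+3r-1]$. So if $\sigma\in J$ and $\hat y(\sigma)=1$, then $v$ lies in $U_\sigma$ or in $U_{\sigma+q}$. By (7), we have $v'\in U_{\sigma+c+kq}$ for all $k\ge1$, up to time $s+5r$. Thus $v'$ shows $y'$ at time $s+j+c+q\le s+2r-1$.

Each such step raises the density by at least $1/r$. After at most $r-1$ steps, the word is constantly $1$. The time is then at most $(r-1)+(r-1)(2r-1)=2r(r-1)$. If $c=0$ throughout, the node never changes. ∎

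*Proof of Theorem 14.* For each $p\ge2$, the leader component of an ergodic digraph has a cycle whose length $q$ is not divisible by $p$. Every node reaches this cycle in at most $n-q$ steps. So Lemma 15 applies with $r=n$.

If $v\in U_\sigma$ for the $3n$ times starting at $s$, then by (1) the same holds for any out-neighbor of $v$ in $H_s$, starting at $s+1$. We may therefore take $s=2n(n-1)$ for every initial agent $i$.

Fix a leader $j$ of $H_s$, which does not depend on $i$. Follow a path of length $c\le n-1$ from $v$ to $j$, starting at time $s+n-1-c$. This gives $j\in U_{s+n-1}$ for every $i$. Hence column $j$ of $P(\tau,\tau-s-n+1)$ is positive. Finally, $s+n-1\le2n^2$, and further stochastic factors preserve the existence of a positive column. The rate follows from Lemma 5. ∎

## 6 Disconnected Cores

Under self-confidence, the loops form a core in which every agent is its own aperiodic component. We now allow such components to be larger and to change over time.

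**Theorem 16.** *Consider a synchronous setting in which, in every core of lifetime $10n$, each node lies in an aperiodic strongly connected component. Then $P(t,s)$ has a positive diagonal whenever $t-s\ge8n^2$. If the setting has minimal confidence $\alpha$, it reaches asymptotic consensus under either of the following conditions:*

*(a) for some $B$, the union of any $B$ consecutive communication digraphs is coordinated;*

*(b) every communication digraph is completely reducible and $G_\infty$ is weakly connected.*

*In case (a), the rate of convergence is less than $1$.*

Theorems 2 and 3 are special cases, since self-confidence implies the hypothesis on the cores.

*Proof.* Fix a core, a node $v$, and $p\ge2$. Let $d$ denote distance within the component of $v$. Some edge $(u,u')$ of this component satisfies $d(v,u)+1\not\equiv d(v,u')\pmod p$, since otherwise $p$ would divide all its cycle lengths. There are closed walks at $v$ of lengths
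$$d(v,u)+1+d(u',v)\qquad\text{and}\qquad d(v,u')+d(u',v).$$
Both lengths are less than $2n$, and one is not divisible by $p$.

So Lemma 15 applies with $r=2n$ and $c=0$. Hence $i\in U_\sigma$ for $6n$ consecutive times, starting no later than $D=8n^2$. This extends to all later $\sigma$ by induction: $H_{\sigma-n}$ has a cycle through $i$ of some length $q\le n$, so $i\in U_{\sigma-q}$ implies $i\in U_\sigma$. This proves the claim on the diagonal.

(a) Group the matrices into blocks of length $2D+B$. Each block product has a positive diagonal, and its nonzero entries are at least $\alpha^{2D+B}$. If $(u,v)$ is an edge of $G(\tau)$ for one of the $B$ middle rounds $\tau$ of the block $P(t,s)$, then
$$P_{u,v}(t,s)\ge P_{u,u}(t,\tau)\,A_{u,v}(\tau)\,P_{v,v}(\tau-1,s)>0 .$$
So the digraph of each block product is coordinated, and Theorem 2 applies to the blocks.

(b) We use the counting argument of [5, 12]. From some time on, all edges belong to $G_\infty$. Hence $G_\infty$ is completely reducible, and therefore strongly connected. Fix $s$ and $j$, and let $S(t)=\{i:P_{i,j}(t,s)>0\}$ for $t\ge s$.

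An agent in $S(t)$ lies in $S(t')$ for all $t'\ge t+D$. Following the edges of $G_\infty$ backward from $j$ shows that $S(t)=[n]$ for all large $t$. Moreover, $S(t)\ne S(t-1)$ holds in at most $n(D+1)$ rounds.

Let $\mu(t)$ be the least positive entry in column $j$ of $P(t,s)$. We always have $\mu(t)\ge\alpha\mu(t-1)$. If $S(t)=S(t-1)$, then no edge of $G(t)$ enters this set. By complete reducibility no edge leaves it either, and so $\mu(t)\ge\mu(t-1)$. Thus for every $s$ there is a $t$ with
$$\delta(P(t,s))\le1-\alpha^{n(D+1)} .$$
Lemma 5 completes the proof. ∎

## 7 Conclusion

In synchronous settings with minimal confidence, a coordinated aperiodic core need not be permanent. It is enough that every $n-1$ consecutive rounds share one, and $n-2$ rounds are not enough.

Three questions remain open. First, our bound on the time to a scrambling product is $3^{n^2}$ at lifetime $n-1$ and $2n^2$ at lifetime $5n$. We do not know whether this time is polynomial at the threshold. Second, the constants $5$ and $10$ were not optimized, and we have not determined the exact lifetime for Theorem 16. Third, that theorem places every agent in an aperiodic component, so it does not cover all the clusterings that [12] uses to treat message delays. It is open whether those can be short-lived as well.
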